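# Improved model selection with no information on the noise level and no correct model

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a regression function, under quadratic risk at the design points, from $n$ observations whose errors have an unknown spherically symmetric density with finite variance. Classical improvements on least squares require either information on the scale of the noise or a model that contains the function. We show that neither is needed. For every linear model of dimension between $3$ and $n-1$, an explicit estimator has strictly smaller risk than least squares, simultaneously for all regression functions and all such densities. One version of it is admissible, and no estimator with values in the model achieves such an improvement. We also determine all admissible linear estimators in this setting. The improvement persists after model selection. It holds for arbitrary additive penalties when the models are spanned by subsets of an orthonormal basis, and for multiplicative criteria such as AIC and BIC when the models are arbitrary proper subspaces.

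**Keywords** Model selection · Stein estimation · Misspecified model · Spherically symmetric distribution · Unknown scale · Admissibility

## 1 Introduction

Consider the regression model

$$Y=S+\xi ,\tag{1}$$

where $S=(S(x_1),\dots,S(x_n))'$ collects the values of an unknown function. Nothing is assumed about this function, so $S$ ranges over $\mathbb R^n$. The noise has a density $g(\|\cdot\|^2)$ with $\sigma^2=\mathbf E\,\xi_1^2<\infty$. We write $\mathcal G$ for the class of all such $g$. It contains the normal and Kotz laws, and the Student laws with more than two degrees of freedom, at every scale. The risk of an estimator is

$$R(\tilde S)=\mathbf E_S\|\tilde S-S\|^2 ,$$

regarded as a function of $(S,g)\in\mathbb R^n\times\mathcal G$.

Let $\hat S$ be the least squares estimator in a linear model $\mathcal D$ of dimension $d\ge3$. Since James and Stein (1961), improvements on $\hat S$ have been obtained in two ways. The first uses knowledge of the noise, such as its variance or a lower bound on its scale. The second estimates the scale from the residual, as in

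$$S^\circ=\Big(1-\frac{d-2}{n-d+2}\,\frac{\|Y-\hat S\|^2}{\|\hat S\|^2}\Big)_+\hat S .\tag{2}$$

Estimators of this type improve on $\hat S$ under all spherical laws at once; see Cellier et al. (1989), Fourdrinier and Strawderman (1996) and the survey of Brandwein and Strawderman (2012). These results assume that $S\in\mathcal D$. Otherwise the residual contains signal and domination fails (Mittelhammer 1984). In nonparametric regression one does not expect $S$ to lie in any proper subspace.

Fourdrinier and Pergamenshchikov (2007) introduced improved estimators into the selection method of Barron et al. (1999) for the model (1). They took the first way. Their condition $\mathcal H_1$ is an exponential tail bound with known constants, and their condition $\mathcal H_2$ is a lower bound on the scale, which enters the estimator. Under these conditions they lower the right-hand side of an oracle inequality. They do not compare the risks of the two selection procedures themselves.

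Exact comparisons after selection are known in special cases. Sclove et al. (1972) treat a preliminary test under normal errors, with a known variance or an independent estimate of it. Chen et al. (2023) dominate AIC and BIC for normal errors with known variance and nested models whose dimensions differ by at least three. For unknown variance and arbitrary $S$, Giraud (2008) and Baraud et al. (2009) give risk bounds, but not domination.

We ask whether least squares, with or without selection, can be improved over the whole of $\mathbb R^n\times\mathcal G$. No part of $Y$ is then known to be pure noise, and the noise level may be arbitrarily small. Nevertheless the answer is positive. We keep the direction of the residual of (2) and give it the length of the least squares residual:

$$S^*=Y-\|Y-\hat S\|\,\frac{Y-S^\circ}{\|Y-S^\circ\|}.\tag{3}$$

The main results are the following.

* For $3\le d\le n-1$ we have $R(S^*)<R(\hat S)$ for every $S\in\mathbb R^n$ and every $g\in\mathcal G$ (Corollary 1).
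* The construction improves least squares after selection (Theorems 2 and 3). This covers the penalized least squares procedure studied by Fourdrinier and Pergamenshchikov, without $\mathcal H_1$ or $\mathcal H_2$. It also covers isotonic regression and, with adjusted constants, AIC and BIC among arbitrary proper subspaces.
* Every improvement must leave the model (Corollary 3). One explicit improvement of a fixed model is admissible (Theorem 5), and the admissible linear estimators are characterized (Theorem 6).
* The gain can be a fixed fraction of the risk in a nonparametric problem (Theorem 8, for normal errors and regularly decaying coefficients).

Cohen (1966) already changed a residual without changing its length, in order to symmetrize linear estimators. To our knowledge, the nonlinear construction (3) and the results above are new.

Section 2 presents the method. Sections 3 and 4 deal with model selection, Sect. 5 with admissibility, and Sect. 6 with the size of the gain. Section 7 concludes, and the technical lemmas are proved in Sect. 8.

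## 2 Equal residual method

For $g\in\mathcal G$ put $g_*(t)=(2\sigma^2)^{-1}\int_t^\infty g(u)\,\mathrm du$. Polar coordinates show that $g_*(\|\cdot\|^2)$ is a probability density. We write $\mathbf E^*_S$ for the expectation in (1) when the noise has this density. For normal noise $g_*=g$. If $\xi$ has unbounded support, then $g_*>0$ everywhere.

All our comparisons rest on the following form of Stein's (1981) identity, proved in Sect. 8.1.

**Lemma 1** *Let $e,e^*:\mathbb R^n\to\mathbb R^n$ be Borel maps with $\|e^*(y)\|=\|e(y)\|\le C\|y\|$. Suppose that $2\operatorname{div}(e^*-e)\ge\Psi$ in the sense of distributions, where $\Psi\ge0$ is locally integrable. Then, for all $S\in\mathbb R^n$ and $g\in\mathcal G$,*

$$R\big(Y-e^*(Y)\big)\le R\big(Y-e(Y)\big)-\sigma^2\,\mathbf E_S^*\Psi(Y).$$

The usual differential inequality of Stein estimation balances a divergence against a quadratic term, and this balance depends on the scale of the noise. Equality of the residual lengths removes the quadratic term.

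Let $\hat S=Y-BY$, where $B\neq0$ is symmetric with eigenvalues in $[0,1]$, and put $k=\operatorname{tr}B$. For least squares in $\mathcal D$ we have $\ker B=\mathcal D$ and $k=n-d$.

Choose mutually orthogonal subspaces of $\ker B$, called *blocks*, with dimensions $p_b\ge3$ and orthogonal projectors $\Pi_b$. For each block choose a function $\varphi_b$ on $(0,\infty)$ such that

$$\varphi_b\text{ is nondecreasing},\qquad \frac{\varphi_b(W)}W\text{ is nonincreasing},\qquad 0<\varphi_b(W)\le\min\Big\{W,\frac{p_b-2}{k+2}\Big\}.\tag{4}$$

These are conditions of the type introduced by Baranchik (1970). We call the upper bound in (4) the *positive-part choice*. Set

$$e=By,\quad s=\|e\|,\quad z_b=\Pi_by,\quad W_b=\frac{\|z_b\|^2}{s^2},$$

$$h_b=\frac{\varphi_b(W_b)}{W_b},\quad t_b=h_b\,\varphi_b(W_b),\quad q=\Big(1+\sum_bt_b\Big)^{1/2}.$$

The classical blockwise estimator is $S^\circ=\hat S-\sum_bh_bz_b$. Its residual $e^\circ=e+\sum_bh_bz_b$ has length $qs$. We define

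$$e^*=\frac{e^\circ}q,\qquad S^*=Y-e^*=\frac1q\,S^\circ+\Big(1-\frac1q\Big)Y,\qquad \Psi=\frac1q\sum_b(p_b-2)h_b .\tag{5}$$

**Theorem 1** *Under (4), for all $S\in\mathbb R^n$ and $g\in\mathcal G$,*

$$R(S^*)\le R(\hat S)-\sigma^2\,\mathbf E^*_S\Psi(Y).$$

If there is at least one block, then $\Psi>0$ almost everywhere. The single block $\mathcal D$ with the positive-part choice gives the following.

**Corollary 1** *If $3\le d\le n-1$, the estimator (3) satisfies $R(S^*)<R(\hat S)$ for all $S\in\mathbb R^n$ and $g\in\mathcal G$.*

*Proof of Theorem 1* We have $\|e^*\|=\|e\|$ and

$$v:=e^*-e=\sum_b\frac{h_b}q\,z_b-\Big(1-\frac1q\Big)e .\tag{6}$$

By Lemma 2 in Sect. 8.2, the coefficients in (6) are weakly differentiable. It is therefore enough to compute the divergence almost everywhere.

Put $\rho=(y,B^3y)/s^2\in[0,1]$. Then $(z_c,\nabla W_b)=2W_b\mathbf 1_{\{b=c\}}$ and $(e,\nabla W_b)=-2\rho W_b$. It follows that

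$$\operatorname{div}(h_bz_b)=(p_b-2)h_b+2\varphi_b',\qquad (e^\circ,\nabla t_b)=2(h_b-\rho)(2\varphi_b\varphi_b'-t_b).$$

Using $\operatorname{div}e=k$ and $\nabla q^{-1}=-\tfrac12q^{-3}\sum_b\nabla t_b$, we get

$$q\operatorname{div}e^*=k+\sum_b\Big\{(p_b-2)h_b+2\varphi_b'\,\frac{q^2+\rho\varphi_b-t_b}{q^2}-\frac{(\rho-h_b)t_b}{q^2}\Big\}.$$

The middle term is nonnegative, because $\varphi_b'\ge0$ and $q^2\ge t_b$. Also $(\rho-h_b)t_b/q^2\le t_b$. Since $q\le1+\frac12\sum_bt_b$,

$$q\,(\operatorname{div}e^*-k)\ge\sum_bh_b\Big\{p_b-2-\frac{k+2}2\,\varphi_b\Big\}\ge\frac12\sum_b(p_b-2)h_b .$$

Thus

$$2\operatorname{div}v\ge\Psi,\tag{7}$$

and Lemma 1 applies. □

## 3 Improved estimators under stable selection rules

Let $(\mathcal D_m)_{m\in\mathcal M}$ be a finite family of distinct subspaces, with dimensions $d_m$ and orthogonal projectors $P_m$. Put $\hat S_m=P_mY$ and $e_m(y)=y-P_my$.

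In each model choose blocks, with projectors $\Pi_{m,b}$, and functions satisfying (4) with $k=n-d_m$. Define $S_m^*$, $\Psi_m$ and $v_m$ by (5) and (6). A model may have no block, and we require this when $d_m=n$. In that case $S^*_m=\hat S_m$, $\Psi_m=0$ and $v_m=0$.

A selection rule $\hat m:\mathbb R^n\to\mathcal M$ is called *stable* if each set $\{\hat m=m\}$ agrees, up to a Lebesgue null set, with a Borel set $A_m$ such that, for $y\in A_m$,

$$y+\tau\,\Pi_{m,b}\,y\in A_m\quad(\tau\ge0,\text{ all }b),\qquad y-\tau\,e_m(y)\in A_m\quad(0\le\tau<1).\tag{8}$$

In words, a selected model remains selected when a block of its fit is enlarged or its residual is reduced.

**Theorem 2** *For every stable rule, all $S\in\mathbb R^n$ and all $g\in\mathcal G$,*

$$R(S^*_{\hat m})\le R(\hat S_{\hat m})-\sigma^2\,\mathbf E_S^*\Psi_{\hat m}(Y).\tag{9}$$

*If $\xi$ has unbounded support and some model with a block is selected on a set of positive Lebesgue measure, then $R(S^*_{\hat m})<R(\hat S_{\hat m})$ for every $S$.*

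**Corollary 2** *Theorem 2 applies in each of the following cases.*

(a) *The models and blocks are spanned by subsets of one orthonormal basis, and $\hat m$ minimizes $\|e_m\|^2+\operatorname{pen}(m)$ or $w_m\|e_m\|^2$, for arbitrary constants $\operatorname{pen}(m)$ or $w_m>0$.*

(b) *The models are arbitrary, $\hat m$ minimizes $\|e_m\|$, and each block is a whole model.*

(c) *$\hat S_{\hat m}$ is the projection on a polyhedral convex cone, $\mathcal D_{\hat m}$ is the span of the face that contains this projection in its relative interior, and each block is a whole model.*

*Remark 1* Case (a) contains the least squares procedure of Fourdrinier and Pergamenshchikov (2007), for any family of models and any prior weights. Every oracle inequality for its risk therefore passes to $S^*_{\hat m}$. Inequality (9) also holds when the constants in the penalty are wrong for the actual noise.

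Case (b) contains best subset regression of a given size. Case (c) contains isotonic, convex and nonnegative least squares. Shrinkage on the faces of a cone, for a mean known to lie in the cone, appears in Fourdrinier et al. (2006).

*Proof of Theorem 2* Fix $m$, and let $T$ be one of the matrices $\Pi_{m,b}$ or $-(I-P_m)$. By (8), $\exp(\tau T)A_m\subset A_m$ for $\tau\ge0$. Hence, for smooth compactly supported $f\ge0$,

$$\int_{A_m}f\,\mathrm dy\ \ge\ \int_{\exp(\tau T)A_m}f\,\mathrm dy=\exp(\tau\operatorname{tr}T)\int_{A_m}f\big(\exp(\tau T)y\big)\,\mathrm dy .$$

Differentiation at $\tau=0$ gives

$$\int_{A_m}\operatorname{div}\big(f(y)\,Ty\big)\,\mathrm dy\le0 .\tag{10}$$

By mollification, (10) extends to compactly supported $f\ge0$ in the Sobolev space $W^{1,1}$.

According to (6), $v_m$ is a combination of the fields $Ty$ with nonnegative coefficients. These coefficients belong to $W^{1,1}_{\rm loc}$ by Lemma 2. So $\int_{A_m}\operatorname{div}(\chi v_m)\le0$ for every test function $\chi\ge0$. Together with (7), this gives

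$$-\int_{A_m}(\nabla\chi,v_m)\ \ge\ \int_{A_m}\chi\operatorname{div}v_m\ \ge\ \frac12\int_{A_m}\chi\,\Psi_m .$$

Summing over $m$ shows that $2\operatorname{div}v_{\hat m}\ge\Psi_{\hat m}$ in the sense of distributions. Lemma 1 yields (9). Strictness follows from the positivity of $g_*$. □

*Proof of Corollary 2* In (a) and (b), ties occur on zero sets of nonzero polynomials. We may thus take for $A_m$ the set where $m$ is the unique minimizer.

(a) Identify each model with its set of indices, and let $y_i$ be the coordinates in the basis. Then

$$\|e_j\|^2-\|e_m\|^2=\sum_{i\in m\setminus j}y_i^2-\sum_{i\in j\setminus m}y_i^2,\qquad \frac{\|e_j\|^2}{\|e_m\|^2}=\frac{\sum_{i\in m\setminus j}y_i^2+\sum_{i\notin m\cup j}y_i^2}{\sum_{i\notin m}y_i^2}.$$

Neither quantity decreases under the operations in (8). The ratio is read as $+\infty$ when $e_m=0\ne e_j$.

(b) Let $y\in A_m$, $u=P_my$, $e=e_m(y)$ and $j\ne m$. The function $f(\tau)=\|e_j(\tau u+e)\|^2$ is convex, and $f(0)\le\|e\|^2<f(1)$. Hence $f(\tau)>\|e\|^2$ for $\tau\ge1$, which gives the first part of (8). The second part follows because $A_m$ is a cone.

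(c) Take for $A_m$ the sum of the relative interior of the face and the normal cone at that face. The two summands are orthogonal, and each is invariant under positive scalings. □

## 4 Selection with an arbitrary design

When the variance is unknown, the usual criteria are multiplicative:

$$\hat m=\operatorname*{argmin}_{m\in\mathcal M}\ w_m\|Y-\hat S_m\|^2 .\tag{11}$$

AIC and BIC correspond to $w_m\propto\exp(\lambda d_m/n)$, with $\lambda=2$ and $\lambda=\ln n$. Generalized cross-validation corresponds to $w_m\propto(n-d_m)^{-2}$. We normalize the weights by $\min_mw_m=1$.

In this section the $\mathcal D_m$ are any finitely many distinct proper subspaces, and stability is not assumed. Put

$$\psi(w)=w^{3/2}(w-1)^{1/2},\qquad \bar a_m=\min\Big\{1,\frac{(d_m-2)_+}{n-d_m+2}\Big\},$$

$$a_m=\min\Big\{\bar a_m,\ \min_{i:\,w_i>w_m}\bar a_i\,\frac{\psi(w_m)}{\psi(w_i)}\Big\},\tag{12}$$

where an empty minimum is $+\infty$. If $a_m>0$, use the single block $\mathcal D_m$ with $\varphi(W)=\min\{W,a_m\}$. If $a_m=0$, use no block.

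**Theorem 3** *For the rule (11) and the constants (12), inequality (9) holds for all $S\in\mathbb R^n$ and $g\in\mathcal G$. If moreover $w_m$ is a nondecreasing function of $d_m$, $\max_md_m\ge3$, and $\xi$ has unbounded support, then $R(S^*_{\hat m})<R(\hat S_{\hat m})$ for every $S$.*

*Remark 2* In common situations (12) is simply the James–Stein constant. Suppose that $\{0\}$ is one of the models, that $w_m=\exp(\lambda d_m/n)$ with $\lambda\ge1/2$, and that all $d_m\le n/(4\lambda)$. On $3\le d\le n/(4\lambda)$, the logarithmic derivative of $(d-2)/(n-d+2)$ is at least $1/d$. That of $\psi(\exp(\lambda d/n))$ is at most $2\lambda/n+1/(2d)\le1/d$. Hence $a_m=(d_m-2)_+/(n-d_m+2)$. The improved procedure then consists of applying (2) and (3) to the selected model whenever its dimension is at least three.

The proof examines the jumps of the estimator between selection regions. Tibshirani (2015) and Mikkelsen and Hansen (2018) studied such boundary terms in connection with degrees of freedom.

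*Proof of Theorem 3* Let $A_m$ be the open set where $m$ is the unique minimizer in (11). These sets cover $\mathbb R^n$ up to a null set. They are semi-algebraic, so they have locally finite perimeter. Up to a set of zero surface measure $\mathcal H^{n-1}$, their reduced boundaries split into the interfaces $\Sigma_{mj}$ common to two of them (Ambrosio et al. 2000, Theorem 4.17).

Each $v_m$ is Lipschitz by Lemma 2. The Gauss–Green formula therefore gives

$$\operatorname{div}v_{\hat m}=\sum_m\mathbf 1_{A_m}\operatorname{div}v_m+\sum_{\{m,j\}}(v_m-v_j,\nu_{mj})\,\mathcal H^{n-1}|_{\Sigma_{mj}},$$

where $\nu_{mj}$ is the unit normal pointing into $A_m$. By (7) and Lemma 1, it suffices to prove that $(v_m-v_j,\nu_{mj})\ge0$ almost everywhere on $\Sigma_{mj}$.

Let $F=w_m\|e_m\|^2-w_j\|e_j\|^2$. If $\Sigma_{mj}$ is not empty, this quadratic form takes both signs. Its gradient then vanishes only on a subspace of codimension at least two, which we may ignore. At the remaining points of $\Sigma_{mj}$ we have $F=0$, both residuals are nonzero, and $\nu_{mj}$ is a positive multiple of $w_je_j-w_me_m$.

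For $i\in\{m,j\}$ put $W_i=\|P_iy\|^2/\|e_i\|^2$, so that $1+W_i=\|y\|^2/\|e_i\|^2$. Both models minimize (11) at $y$, and the minimum is at most $\|y\|^2$ because the smallest weight is $1$. Hence

$$1+W_m=c\,w_m,\qquad 1+W_j=c\,w_j\qquad\text{for some }c\ge1 .\tag{13}$$

Since $P_iy=y-e_i$, formula (6) becomes

$$v_i=\frac{h_i}{q_i}\,y-\kappa_ie_i,\qquad \kappa_i=1-\frac{1-h_i}{q_i}\ge0,$$

with $h_i=0$ and $q_i=1$ if $a_i=0$. Let $r_i$ be the component of $e_i$ orthogonal to $y$. From $(e_i,y)=\|e_i\|^2$ we obtain $\|r_i\|=\|y\|\sqrt{W_i}/(1+W_i)$. We also see that $w_me_m-w_je_j$ is orthogonal to $y$. So $(v_m-v_j,\nu_{mj})$ is a positive multiple of the left-hand side of

$$(\kappa_mr_m-\kappa_jr_j,\ w_mr_m-w_jr_j)\ \ge\ \big(\kappa_m\|r_m\|-\kappa_j\|r_j\|\big)\big(w_m\|r_m\|-w_j\|r_j\|\big).\tag{14}$$

This inequality follows from $(r_m,r_j)\le\|r_m\|\|r_j\|$.

By (13), $w_i\|r_i\|=\|y\|\sqrt{W_i}/c$. The last factor in (14) thus has the sign of $w_m-w_j$, and it vanishes for equal weights. By symmetry, assume that $w_m>w_j$. Definition (12) implies

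$$a_j\le a_m\,\psi(w_j)/\psi(w_m).$$

If $a_j=0$, then $\kappa_j=0$. If $a_j>0$, then $w_j>1$, and Lemma 3 in Sect. 8.3 gives $\kappa_m\|r_m\|\ge\kappa_j\|r_j\|$. In both cases (14) is nonnegative, which proves (9).

Under the additional assumptions, a model of largest dimension has $a_m=\bar a_m>0$. It contains a point that lies in no other model, and it is selected in a neighbourhood of that point. Hence $\mathbf E^*_S\Psi_{\hat m}>0$. □

## 5 Necessity of the residual constraint and admissibility

Some control of the length of the residual is forced on every improvement, even if only normal errors are considered.

**Theorem 4** *Let $e$ be a Borel map with $\|e(y)\|\le C\|y\|$. Suppose that $R(\tilde S)\le R(Y-e(Y))$ for all $S\in\mathbb R^n$ and all noise laws $\mathcal N(0,\sigma^2I)$, $\sigma>0$. Then*

$$\|y-\tilde S(y)\|\le\|e(y)\|\quad\text{for almost every }y .$$

Since $P_my$ is the unique nearest point to $y$ in $\mathcal D_m$, we obtain the following consequence.

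**Corollary 3** *Let $\hat m$ be any Borel selection rule, and let $\tilde S$ take its values in $\mathcal D_{\hat m}$. If $R(\tilde S)\le R(\hat S_{\hat m})$ on $\mathbb R^n\times\mathcal G$, then $\tilde S=\hat S_{\hat m}$ almost everywhere.*

Shrinkage inside the model therefore requires an additional assumption, such as $\mathcal H_2$ or $S\in\mathcal D$.

*Proof of Theorem 4* Borel maps are approximately continuous almost everywhere. Let $S$ be a point of approximate continuity of both $\tilde S$ and $e$, and let $\zeta\sim\mathcal N(0,I)$. As $\sigma\to0$, we have $\tilde S(S+\sigma\zeta)\to\tilde S(S)$ and $e(S+\sigma\zeta)\to e(S)$ in probability. By Fatou's lemma and dominated convergence,

$$\|\tilde S(S)-S\|^2\le\liminf_{\sigma\to0}R(\tilde S)\le\lim_{\sigma\to0}R\big(Y-e(Y)\big)=\|e(S)\|^2 .\qquad\square$$

An estimator is called *admissible* if no other estimator has a risk that is no larger on $\mathbb R^n\times\mathcal G$ and smaller somewhere.

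Let $\mathcal D$ have dimension $3\le d\le n-1$, and put $k=n-d$. Take $\mathcal D$ as the only block, with

$$\varphi(W)=\frac{\int_0^Wt\,\mu(t)\,\mathrm dt}{\int_0^W\mu(t)\,\mathrm dt},\qquad \mu(t)=t^{d/2-2}(1+t)^{-n/2-1}.\tag{15}$$

The corresponding $S^\circ$ is the generalized Bayes estimator for Stein's harmonic prior; see Kubokawa (1991) and Maruyama and Strawderman (2023).

The function (15) satisfies (4). As a truncated mean, it is positive, nondecreasing and at most $W$. Its limit at infinity is a ratio of beta integrals equal to $(d-2)/(k+2)$. Finally, $\varphi(W)/W$ is the mean of the density proportional to $u^{d/2-2}(1+uW)^{-n/2-1}$ on $(0,1)$, and this density decreases with $W$ in the likelihood ratio order.

**Theorem 5** *Let $3\le d\le n-1$. The estimator $S^*$ defined by (5) and (15) satisfies $R(S^*)<R(\hat S)$ everywhere on $\mathbb R^n\times\mathcal G$, and it is admissible.*

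*Proof* Domination follows from Theorem 1. Suppose that $Y-\tilde e$ is at least as good as $S^*=Y-e^*$, and put $u=\tilde e-e^*$. Theorem 4 gives $\|\tilde e\|\le\|e^*\|$, so $(e^*,u)\le0$ almost everywhere. Since $e^\circ=qe^*$ with $q\ge1$,

$$\|\xi-e^\circ-u\|^2-\|\xi-e^\circ\|^2=\|\xi-\tilde e\|^2-\|\xi-e^*\|^2+2(q-1)(e^*,u),$$

and the last term is nonpositive. Taking expectations shows that $S^\circ-u$ is at least as good as $S^\circ$. This holds in particular for normal noise and $S\in\mathcal D$. By Lemma 4 in Sect. 8.4, $u=0$ almost everywhere. The two estimators therefore have the same risk for every $(S,g)$. □

Cohen (1966) proved that, for $Y\sim\mathcal N(S,I)$, the estimator $AY$ is admissible if and only if

$$A\text{ is symmetric, its eigenvalues lie in }[0,1],\text{ and at most two of them equal }1.\tag{16}$$

Giving up all knowledge of the spherical law adds exactly one matrix to this list.

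**Theorem 6** *The estimator $AY$ is admissible on $\mathbb R^n\times\mathcal G$ if and only if (16) holds or $A=I$.*

*Proof* Suppose that (16) holds. By Cohen's theorem and the strict convexity of the loss, any estimator at least as good as $AY$ equals it almost everywhere. For $A=I$, the same conclusion follows from Theorem 4 with $e=0$.

Conversely, put $B=I-A$, so that

$$R(AY)=\|BS\|^2+\sigma^2\big(n-2\operatorname{tr}B+\operatorname{tr}B'B\big).$$

If $B$ is not symmetric and positive semidefinite, replace it by $(B'B)^{1/2}$, as Cohen did. This preserves $B'B$ and strictly increases the trace, so it lowers the risk. If $B$ is symmetric and positive semidefinite with an eigenvalue above $1$, lowering that eigenvalue to $1$ also lowers the risk. The only remaining case outside the list is $0\le B\le I$, $B\ne0$ and $\dim\ker B\ge3$. There Theorem 1 gives a strict improvement. □

## 6 Size of the improvement

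We first compare $S^*$ with the classical estimator $S^\circ$ when the model happens to be correct. Let $P$ be the projector on $\mathcal D$, and put

$$\Delta=\sigma^{-2}\,\mathbf E\big(\|\xi\|-\|\xi-P\xi\|\big)^2 .$$

This number does not depend on $g$, since the length and the direction of $\xi$ are independent.

**Theorem 7** *Let $3\le d\le n-1$ and $g\in\mathcal G$, and let $S^\circ$ and $S^*$ correspond to (15). Then $\Delta\le d(d+2)/(n+2)$ and*

$$R(S^*)\le R(S^\circ)+\sigma^2\Delta\qquad\text{for all }S\in\mathcal D .$$

*At $S=0$, where $R(\hat S)=\sigma^2d$, we have*

$$R(S^*)\le\sigma^2\Big(\Delta+\frac{2n}{n-d+2}\Big).$$

*Every estimator that is at least as good as $\hat S$ on $\mathbb R^n\times\mathcal G$ has risk at least $\sigma^2\Delta$ at $S=0$.*

Thus, for $d=o(\sqrt n)$, protection against arbitrary misspecification costs only $o(\sigma^2)$ in a correct model.

*Proof* We have $\|\xi\|-\|\xi-P\xi\|\le\|P\xi\|^2/\|\xi\|$. The ratio $\|P\xi\|^2/\|\xi\|^2$ is independent of $\|\xi\|$ and has the beta distribution with parameters $d/2$ and $k/2$. Its second moment is $d(d+2)/(n(n+2))$, which gives the bound on $\Delta$.

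Let $S\in\mathcal D$, so that $s=\|\xi-P\xi\|$, and put $Z=(\xi,e^\circ)/\|e^\circ\|$. Since $q\ge1$,

$$\|S^*-S\|^2-\|S^\circ-S\|^2=(Z-s)^2-(Z-qs)^2\le(Z-s)_+^2\le(\|\xi\|-s)^2 .$$

This proves the comparison with $S^\circ$.

At $S=0$, homogeneity shows that $R(S^\circ)/\sigma^2$ equals its value for standard normal noise. That value is $\mathbf E[(V^2/U)(T-\varphi(T))^2]$, where $U\sim\chi^2_d$ and $V\sim\chi_k^2$ are independent and $T=U/V$. Under the weight $V^2/U$, the density of $T$ is proportional to $\mu$. By (15),

$$\frac{\mathrm d}{\mathrm dW}\int_0^W(t-\varphi(W))^2\mu(t)\,\mathrm dt=(W-\varphi(W))^2\mu(W).$$

Integrating over $(0,\infty)$ shows that $\varphi(T)$ may be replaced by its limit $a=(d-2)/(k+2)$ in the expectation. Therefore

$$\frac{R(S^\circ)}{\sigma^2}=d-2ak+a^2\,\frac{k(k+2)}{d-2}=\frac{2n}{k+2}.$$

Finally, by Theorem 4, an estimator at least as good as $\hat S$ satisfies $\|\tilde S\|\ge\|Y\|-\|Y-PY\|$ almost surely. This gives the lower bound. □

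We now turn to functions of unknown smoothness. Let $\theta_j$ and $Y_j$ be the coordinates of $S$ and $Y$ in an orthonormal basis of $\mathbb R^n$, such as the trigonometric one. Let $\mathcal D_m$ be spanned by the first $m$ basis vectors, $1\le m\le n$, and let $\hat m$ minimize $\|e_m\|^2+\lambda\sigma^2m$ for a fixed $\lambda>1$. This includes Mallows' criterion and the ordered selection used by Fourdrinier and Pergamenshchikov (2007).

As blocks of $\mathcal D_m$, take those index sets $[2^i,2^{i+1})\cap\{1,\dots,m\}$ that have at least three elements. Use the positive-part choice in (4).

**Theorem 8** *Let $\xi\sim\mathcal N(0,\sigma^2I)$. Suppose that $c_1nj^{-2\beta-1}\le\theta_j^2\le c_2nj^{-2\beta-1}$ for $1\le j\le n$, with fixed positive $\sigma,\beta,c_1,c_2$. Then*

$$\limsup_{n\to\infty}\frac{R(S^*_{\hat m})}{R(\hat S_{\hat m})}<1 .$$

*Proof* Below, $c$ and $C$ are positive constants independent of $n$. Put $N=n^{1/(2\beta+1)}$. For nested models and $\lambda>1$, Theorem 2 of Birgé and Massart (2001) gives

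$$R(\hat S_{\hat m})\le C\min_{1\le m\le n}\Big(\sum_{j>m}\theta_j^2+\sigma^2m\Big)\le CN .$$

By Corollary 2(a) and $g_*=g$, it is enough to show that $\Psi_{\hat m}\ge cN$ with probability tending to one.

Choose a power of two $p$, of exact order $N$, such that $\theta_j^2\ge4\lambda\sigma^2$ for $j\le4p$. If $\hat m<2p$, comparison with the model $4p$ gives $\sum_{2p<j\le4p}Y_j^2\le4p\lambda\sigma^2$. This sum has mean at least $8p\lambda\sigma^2$ and variance $O(p)$. Hence $\mathbf P(\hat m<2p)\to0$.

Let $m_0=\lfloor n/4\rfloor$. Since $\sum_{j>m_0}\theta_j^2=o(n)$, Kolmogorov's inequality gives

$$\max_{m>m_0}\Big|\sum_{m_0<j\le m}(Y_j^2-\sigma^2)\Big|=o_{\mathbf P}(n).$$

As $\lambda>1$, comparison with the model $m_0$ shows that $\mathbf P(\hat m>n/2)\to0$.

With probability tending to one, therefore, $[p,2p)$ is a block of the selected model, $s^2\ge n\sigma^2/3$, and $\sum_{p\le j<2p}Y_j^2\le Cp$. For this block $h_b\ge c$, while $q^2\le1+\hat m/(n-\hat m+2)\le2$. By (5), $\Psi_{\hat m}\ge cN$. □

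## 7 Conclusions

Under spherically symmetric noise with finite variance, the Stein effect in a proper subspace of dimension at least three needs neither information on the scale nor a correct model. It is obtained by turning the residual while keeping its length. The same operation lowers the risk of the common selection procedures at every regression function, and for a fixed model it can be carried out admissibly.

Two questions remain open here. We have proved admissibility of the improvement only for a fixed model, not after selection. For nonorthogonal families we have treated multiplicative criteria, but not general additive penalties.

## 8 Appendix

### 8.1 Proof of Lemma 1

Put $v=e^*-e$. Because the two residuals have the same length,

$$\|\xi-e^*(Y)\|^2-\|\xi-e(Y)\|^2=-2(\xi,v(Y)).$$

Let $v_\varepsilon$ and $\Psi_\varepsilon$ be the convolutions of $v$ and $\Psi$ with a standard mollifier. Then $2\operatorname{div}v_\varepsilon\ge\Psi_\varepsilon\ge0$ pointwise. Polar coordinates, the divergence theorem and Tonelli's theorem give

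$$\mathbf E_S(\xi,v_\varepsilon(Y))=\int_0^\infty r\,g(r^2)\int_{\|y-S\|\le r}\operatorname{div}v_\varepsilon\,\mathrm dy\,\mathrm dr=\sigma^2\,\mathbf E_S^*\operatorname{div}v_\varepsilon(Y)\ge\frac{\sigma^2}2\,\mathbf E^*_S\Psi_\varepsilon(Y).$$

As $\varepsilon\to0$, we have $v_\varepsilon\to v$ and $\Psi_\varepsilon\to\Psi$ almost everywhere, and $\|v_\varepsilon(y)\|\le2C(1+\|y\|)$. Dominated convergence on the left and Fatou's lemma on the right finish the proof. □

### 8.2 Regularity of the coefficients

**Lemma 2** *Under (4), the functions $h_b/q$ and $1-1/q$ are bounded and belong to $W^{1,1}_{\rm loc}(\mathbb R^n)$. If there is only one block, $v$ extends to a Lipschitz map on $\mathbb R^n$.*

*Proof* By (4), $\varphi_b$ is locally Lipschitz and $0\le W\varphi_b'\le\varphi_b$ almost everywhere. Also $\|\nabla\ln W_b\|\le2/\|z_b\|+2/s$. Hence

$$\|\nabla h_b\|\le2h_b\Big(\frac1{\|z_b\|}+\frac1s\Big),\qquad \|\nabla t_b\|\le2t_b\Big(\frac1{\|z_b\|}+\frac1s\Big).$$

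Now $t_b\le Ch_b$ and $h_b\le\min\{1,C/W_b\}\le Cs/\|z_b\|$. So both gradients are at most $C/\|z_b\|$. Extended by zero to $\{s=0\}$, both functions are locally Lipschitz outside $\{z_b=0\}$.

This subspace has codimension at least three. Almost every line parallel to a coordinate axis misses it, and $1/\|z_b\|$ is locally integrable. The bounded functions $h_b$ and $t_b$ therefore belong to $W^{1,1}_{\rm loc}$, and so do $h_b/q$ and $1-1/q$.

With one block, $t\le\min\{W,C\}$ gives in addition $s\|\nabla t\|\le2t(W^{-1/2}+1)\le C$. By (6), $v$ has a bounded derivative outside the subspaces $\{z=0\}$ and $\{s=0\}$, and it tends to zero on them. Hence it is Lipschitz. □

### 8.3 A monotonicity property

For $a,W>0$ put

$$h=\min\Big\{1,\frac aW\Big\},\quad q=(1+h^2W)^{1/2},\quad \kappa=1-\frac{1-h}q,\quad \Gamma(a,W)=\frac{\kappa\sqrt W}{1+W}.$$

In the proof of Theorem 3, $\kappa_i\|r_i\|=\|y\|\,\Gamma(a_i,W_i)$.

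**Lemma 3** *Let $1<w_0<w_1$, $c\ge1$, $a_1\le1$ and $0<a_0\le a_1\psi(w_0)/\psi(w_1)$. Then $\Gamma(a_0,cw_0-1)\le\Gamma(a_1,cw_1-1)$.*

*Proof* The function $\Gamma$ is nondecreasing in $a$. It therefore suffices to show that it is nondecreasing along the path

$$W=cw-1,\qquad a=a_0\,\psi(w)/\psi(w_0)\le1,\qquad w_0\le w\le w_1 .$$

It is Lipschitz along this path. Let a dot denote $w\,\mathrm d/\mathrm dw$. Since $W\ge w-1$,

$$\frac{\dot W}W=1+\frac1W,\qquad \frac{\dot a}a=2+\frac1{2(w-1)}\ge2+\frac1{2W}.$$

Almost everywhere, $\dot\Gamma$ has the sign of

$$G=\dot\kappa+\frac\kappa2\Big(\frac1W-1\Big).$$

Where $W\le a$, we have $\kappa=1$ and $W\le1$, so $G\ge0$ almost everywhere on that set.

Where $W>a$, we have $h=a/W$ and $q^2=1+a^2/W$. Then $\dot q\ge0$, and consequently

$$\dot\kappa\ge\frac{\dot h}q\ge\frac hq\Big(1-\frac1{2W}\Big).$$

Moreover $\kappa=(h+q-1)/q$ and $0\le q-1\le ah/2$, so $h/q\le\kappa\le2h/q$. For $W\le1$, the lower bound on $\kappa$ gives $G\ge h/(2q)$. For $W>1$, the upper bound gives $G\ge h/(2qW)$. □

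### 8.4 Admissibility in the correctly specified normal model

The following result is due to Maruyama and Strawderman (2023). We include a short proof, valid for every $k=n-d\ge1$, by the method of Blyth (1951) and Brown and Hwang (1982).

**Lemma 4** *Let $3\le d\le n-1$, and let $S^\circ$ correspond to (15). If $R(\tilde S)\le R(S^\circ)$ for all $S\in\mathcal D$ and all noise laws $\mathcal N(0,\sigma^2I)$, then $\tilde S=S^\circ$ almost everywhere.*

*Proof* Put $\eta=\sigma^{-2}$ and weight the loss by $\eta$. Given $0<\alpha<\eta$, let $S$ be centred normal on $\mathcal D$ with variance $\alpha^{-1}-\eta^{-1}$ in each coordinate. For a compactly supported Lipschitz function $H$ on $\mathbb R^2$, give $(\alpha,\eta)$ the finite measure

$$H^2(\ln\alpha,\ln\eta)\,\frac\eta\alpha\,\mathbf 1_{\{\alpha<\eta\}}\,\frac{\mathrm d\alpha\,\mathrm d\eta}{\alpha\,\eta}.$$

The Bayes risk of $S^\circ$ is finite, since $\|S^\circ\|\le\|Y\|$.

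Let $z=PY$ and $W=\|z\|^2/s^2$. Given $(\alpha,\eta)$, the variables $U=\alpha\|z\|^2\sim\chi^2_d$ and $V=\eta s^2\sim\chi^2_k$ are independent, and the directions of $z$ and $e$ are uniform and independent of them. With $T=U/V$ we have $\alpha/\eta=T/W$ and

$$\mathbf E(S\mid Y,\alpha,\eta)=(1-T/W)\,z .$$

Put $\ell=(\ln U,\ln V)$ and $r=(\ln\|z\|^2,\ln s^2)$, so that $(\ln\alpha,\ln\eta)=\ell-r$. Let $Q$ be the law of $\ell$ reweighted by $V^2/U$ and normalized. Under $Q$, the variables $U\sim\chi^2_{d-2}$ and $V\sim\chi^2_{k+4}$ are independent, and $T$ has density proportional to $\mu$. The joint measure of $(\ell,r)$, multiplied by $\eta\|z\|^2$, equals

$$c_0\,W^2H^2(\ell-r)\,\mathbf 1_{\{T<W\}}\,Q(\mathrm d\ell)\,\mathrm dr,\qquad c_0=\frac{k(k+2)}{d-2}.$$

Write $Q_W=Q(\,\cdot\mid T<W)$ and $F(W)=Q(T<W)$, and abbreviate $H(\ell-r)$ to $H$. Then $\varphi(W)=Q_W(T)$, and the Bayes estimator is $(1-\varphi_H/W)z$ with $\varphi_H=Q_W(TH^2)/Q_W(H^2)$. The excess Bayes risk of $S^\circ$ is therefore

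$$\delta(H)=c_0\int F(W)\,\frac{\operatorname{Cov}_{Q_W}(T,H^2)^2}{Q_W(H^2)}\,\mathrm dr .$$

Let a bar denote an independent copy. The covariance is half the mean of $(T-\bar T)(H-\bar H)(H+\bar H)$. By the Cauchy–Schwarz inequality, the fraction above is at most

$$(Q_W\otimes Q_W)\big[(T-\bar T)^2(H-\bar H)^2\big].$$

By symmetry we may restrict to $\bar T<T<W$, at the cost of a factor $2$. There $(T-\bar T)^2\le T^2$ and $F(W)\ge F(T)$. Moreover,

$$\int\big(H(\ell-r)-H(\bar\ell-r)\big)^2\,\mathrm dr\le\|\ell-\bar\ell\|^2\int\|\nabla H\|^2 .$$

Consequently

$$\delta(H)\le2c_0K\int\|\nabla H\|^2,\qquad K=\int T^2\int\|\ell-\bar\ell\|^2\,Q_T(\mathrm d\bar\ell)\,Q(\mathrm d\ell).$$

The constant $K$ is finite. Indeed, under $Q$ the sum $U+V$ is independent of $T$, and $\|\ell\|\le C(1+|\ln(U+V)|+|\ln T|)$. Since $\mu(t)\sim t^{d/2-2}$ at zero and $d\ge3$, we have $Q_T(\|\bar\ell\|^2)\le C(1+\ln^2T)$. At infinity $t^2\mu(t)\sim t^{-k/2-1}$, which is integrable against $\ln^2t$.

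For $j\ge2$ take $H_j(x)=\min\{1,(2-\ln\|x\|/\ln j)_+\}$. Then $H_j=1$ on the unit disc and $\int\|\nabla H_j\|^2=2\pi/\ln j$, so $\delta(H_j)\to0$.

The estimator $(\tilde S+S^\circ)/2$ has risk at most $R(S^\circ)-\frac14\mathbf E_S\|\tilde S-S^\circ\|^2$. Let $\pi_0$ be the prior obtained when $H$ is the indicator of the unit disc. It follows that

$$\frac14\int\eta\,\mathbf E_S\|\tilde S-S^\circ\|^2\,\mathrm d\pi_0\le\delta(H_j)\to0 .$$

Normal densities are positive, so $\tilde S=S^\circ$ almost everywhere. □

## References

1. Ambrosio, L., Fusco, N., Pallara, D. (2000). *Functions of bounded variation and free discontinuity problems*. Oxford: Oxford University Press
2. Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *The Annals of Mathematical Statistics*, *41*, 642–645
3. Baraud, Y., Giraud, C., Huet, S. (2009). Gaussian model selection with an unknown variance. *The Annals of Statistics*, *37*, 630–672
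4. Barron, A., Birgé, L., Massart, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, *113*, 301–413
5. Birgé, L., Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society*, *3*, 203–268
6. Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *The Annals of Mathematical Statistics*, *22*, 22–42
7. Brandwein, A. C., Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. *Statistical Science*, *27*, 11–23
8. Brown, L. D., Hwang, J. T. (1982). A unified admissibility proof. In *Statistical decision theory and related topics III*, *1*, 205–230. New York: Academic
9. Cellier, D., Fourdrinier, D., Robert, C. (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. *Journal of Multivariate Analysis*, *29*, 39–52
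10. Chen, X., Klusowski, J., Tan, Y. S. (2023). Error reduction from stacked regressions. arXiv:2309.09880
11. Cohen, A. (1966). All admissible linear estimates of the mean vector. *The Annals of Mathematical Statistics*, *37*, 458–463
12. Fourdrinier, D., Pergamenshchikov, S. (2007). Improved model selection method for a regression function with dependent noise. *Annals of the Institute of Statistical Mathematics*, *59*, 435–464
13. Fourdrinier, D., Strawderman, W. E. (1996). A paradox concerning shrinkage estimators: should a known scale parameter be replaced by an estimated value in the shrinkage factor? *Journal of Multivariate Analysis*, *59*, 109–140
14. Fourdrinier, D., Strawderman, W. E., Wells, M. T. (2006). Estimation of a location parameter with restrictions or "vague information" for spherically symmetric distributions. *Annals of the Institute of Statistical Mathematics*, *58*, 73–92
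15. Giraud, C. (2008). Mixing least-squares estimators when the variance is unknown. *Bernoulli*, *14*, 1089–1107
16. James, W., Stein, C. (1961). Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, *1*, 361–379
17. Kubokawa, T. (1991). An approach to improving the James–Stein estimator. *Journal of Multivariate Analysis*, *36*, 121–126
18. Maruyama, Y., Strawderman, W. E. (2023). On admissible estimation of a mean vector when the scale is unknown. *Bernoulli*, *29*, 153–180
19. Mikkelsen, F. R., Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *54*, 819–841
20. Mittelhammer, R. C. (1984). Restricted least squares, pre-test, OLS and Stein rule estimators: risk comparisons under model misspecification. *Journal of Econometrics*, *25*, 151–164
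21. Sclove, S. L., Morris, C., Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *The Annals of Mathematical Statistics*, *43*, 1481–1490
22. Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, *9*, 1135–1151
23. Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica*, *25*, 1265–1296
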